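# On the Size of Piecewise Convex Relaxations for Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anstreicher proved that, for a quadratic program with $q$ quadratic constraints over a polytope, the relaxation by convex lower envelopes is dominated by the relaxation based on the convex hull of the points $(x,xx^T)$. We strengthen and quantify this theorem by counting the simplices, possibly overlapping, that a piecewise relaxation needs to reach tolerance $\epsilon$ in the objective and constraints. Fix $q\ge1$ and a polytope of dimension $n\ge2$, and normalize the data. With exact envelopes the worst-case number is $\Theta(\epsilon^{-(n-1)/2})$. With the convex hull, or even its linear RLT relaxation, it is $O(\epsilon^{-q/2}\log^n(1/\epsilon))$. The exponent $q/2$ is optimal when $q\ge2$ and $n\ge(q+1)(q+2)/2$, and for $q=1$ the optimal exponent is zero. We also prove that there are branch-and-bound trees, with RLT bounds and general hyperplane branching, whose size has an exponent bounded in terms of $q$ alone.

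**Keywords:** Quadratically constrained quadratic programming, convex envelope, reformulation-linearization technique, piecewise relaxation, branch-and-bound

## 1 Introduction

Our subject is the problem

$$
\text{(QCQP)}\qquad z^*=\min\{f_0(x)\,:\,f_i(x)\le d_i,\ i=1,\dots,q,\ \ x\in\mathcal F\},
$$

where the $f_i$ are polynomials of degree at most two and $\mathcal F\subset\mathbb R^n$ is a full-dimensional polytope. We take $n\ge2$ and $q\ge1$, and make no convexity assumption on the $f_i$.

Anstreicher [1] compared two lower bounds for $z^*$. The bound $\hat z$ uses the convex lower envelope of each $f_i$ on $\mathcal F$. The bound $\tilde z$ linearizes all the functions over the convex hull of $\{(x,xx^T):x\in\mathcal F\}$. His main result is that $\hat z\le\tilde z$. Related comparisons appear in [2], and simultaneous convexification of more general functions is developed in [12, 14]. Both bounds are intractable in general, and either can leave a gap that has to be closed by subdividing $\mathcal F$. The inequality $\hat z\le\tilde z$ does not say how much subdivision the stronger bound saves.

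In the general estimates known to us, the cost of subdivision is governed by the number of variables. For example, the discretizations of Beach et al. [4], which approximate every product of variables, reach error $\epsilon$ with on the order of $\epsilon^{-n/2}$ pieces. Convergence of Lagrangian bounds under subdivision is studied in [7, 11]. Work on the cluster problem [6, 10] obtains smaller counts under growth conditions at the minimizers. For linear constraints, Vavasis [15] replaces $n$ by the number of negative eigenvalues. Barvinok [3] exploits a small number of quadratic equations, by algebraic methods that do not involve subdivision. We show that for lifted relaxations the exponent is controlled by the number of quadratic constraints. No assumption on eigenvalues, growth or constraint qualification is needed.

In Section 2 we define the number of simplices that a relaxation needs to prove a given bound. On every instance, the linear reformulation-linearization technique (RLT) relaxation needs at most $(n+1)!$ times as many as either relaxation of [1]. We also show that exact envelopes need $\Theta(\epsilon^{-(n-1)/2})$ simplices in the worst case, for normalized data and tolerance $\epsilon$ in the objective and constraints.

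Section 3 contains our main result: in the same setting, RLT needs only $O(\epsilon^{-q/2}\log^n(1/\epsilon))$ simplices. In Section 4 we prove that even the exact convex hull cannot improve the exponent $q/2$ when $q\ge2$ and $n\ge(q+1)(q+2)/2$.

The simplices in these results may overlap. In Section 5 we turn to branch-and-bound trees with general hyperplane branching. We obtain $\epsilon^{-o(1)}$ leaves for $q=1$, and at most $\epsilon^{-q(q+1)/2-o(1)}$ leaves for $q\ge2$. We do not know whether the last exponent is optimal. All upper bounds assert the existence of a subdivision adapted to the instance, and their constants depend on $\mathcal F$ and $q$.

**Notation** We write $\bar x=\binom1x$, and $e$ for the vector of ones. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. Let $\Delta=\{\lambda\in\mathbb R^{q+1}_+:e^T\lambda=1\}$. For functions or matrices $g_0,\dots,g_q$ we put $g_\lambda=\sum_i\lambda_ig_i$. The letters $C$ and $c$ denote positive constants that depend only on $\mathcal F$ and $q$ and may change from line to line. The tolerance satisfies $0<\epsilon\le c$, and $\ell=\log(1/\epsilon)$. Barycentric coordinates in a simplex are $\beta_0,\dots,\beta_n$. When finitely many polytopes cover $\mathcal F$, the $n$-dimensional ones already do, and we discard the others.

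## 2 Three piecewise relaxations for QCQP

Let $P\subset\mathcal F$ be an $n$-dimensional polytope. The linearization of a function $\bar x^TM\bar x$ is $M\bullet Y=\operatorname{tr}(MY)$, where $Y$ is symmetric and $Y_{00}=1$. We use three bounds for QCQP restricted to $P$, each equal to $+\infty$ when the relaxation is infeasible.

1. $\hat z(P)$ is obtained by replacing each $f_i$ with its convex lower envelope on $P$.
2. $\tilde z(P)$ is obtained by linearizing the $f_i$ and requiring $Y\in\mathrm{Co}\{\bar x\bar x^T:x\in P\}$.
3. $z_{\rm RLT}(P)$ is obtained by linearizing the $f_i$ and requiring $a^TYb\ge0$ for all facet inequalities $a^T\bar x\ge0$ and $b^T\bar x\ge0$ of $P$, including $a=b$ [13].

By Farkas' lemma, the RLT constraints imply $a^TYb\ge0$ for any two inequalities valid on $P$. Hence $z_{\rm RLT}(P)$ cannot decrease when $P$ shrinks. Clearly $z_{\rm RLT}(P)\le\tilde z(P)$, and $\hat z(P)\le\tilde z(P)$ by [1, Corollary 1].

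Given a *target* $t<z^*$, put
$$g_0=f_0-t,\qquad g_i=f_i-d_i,\quad i=1,\dots,q.$$
Let $\hat N$ be the least number of $n$-simplices $S$ whose union is $\mathcal F$ and which all satisfy $\hat z(S)>t$. Define $\tilde N$ and $N_{\rm RLT}$ in the same way.

We begin with two elementary lemmas, for which we claim no novelty. The first is Lagrangian duality. The second uses the vertex criterion familiar from copositivity testing [5].

**Lemma 1.** *We have $\tilde z(P)>t$ if and only if $g_\lambda>0$ on $P$ for some $\lambda\in\Delta$.*

*Proof.* The inequality $\tilde z(P)>t$ says that the compact set $\mathrm{Co}\{(g_0(x),\dots,g_q(x)):x\in P\}$ misses the nonpositive orthant. Apply strict separation. □

**Lemma 2.** *Suppose $P$ has $m$ facets and $g_\lambda>0$ on $P$ for some $\lambda\in\Delta$. Then $P$ is a union of at most $m^n$ simplices $S$ with $z_{\rm RLT}(S)>t$. If $P$ is a simplex, $(n+1)!$ suffice.*

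*Proof.* Write $g_\lambda(x)=\bar x^TM\bar x$. By induction on dimension, we express each face $G$ of $P$ as a union of simplices in which any two vertices $v,v'$, equal or not, satisfy $\bar v^TM\bar v'>0$. This is clear when $G$ is a point. Otherwise let $v$ minimize $g_\lambda$ on $G$. For $y\in G$,
$$\bar v^TM\bar y=g_\lambda(v)+\tfrac12\nabla g_\lambda(v)^T(y-v)>0 .$$
It therefore suffices to join $v$ to the simplices constructed in the facets of $G$ that do not contain $v$. Every face has at most $m$ facets, and a $k$-simplex has $k+1$, which gives the two counts.

Let $S$ be one of the resulting $n$-simplices, with vertices $v_j$. A matrix satisfying its RLT constraints has the form $Y=\sum_{j,k}w_{jk}\bar v_j\bar v_k^T$, where $w_{jk}\ge0$ is the linearization of $\beta_j\beta_k$ and $\sum w_{jk}=1$. Thus $M\bullet Y\ge\min_{j,k}\bar v_j^TM\bar v_k>0$, which implies $z_{\rm RLT}(S)>t$. □

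**Theorem 1.** *For every instance and every target $t<z^*$,*
$$\tilde N\le N_{\rm RLT}\le(n+1)!\,\tilde N\le(n+1)!\,\hat N.$$

*Proof.* The outer inequalities follow from $z_{\rm RLT}\le\tilde z$ and $\hat z\le\tilde z$. For the middle one, apply Lemmas 1 and 2 to each simplex of a cover attaining $\tilde N$. □

Call an instance together with a target *$\epsilon$-admissible* if
$$\max_{0\le i\le q}|g_i(x)|\le1\quad\text{and}\quad\max_{0\le i\le q}g_i(x)\ge\epsilon\qquad\text{for all }x\in\mathcal F. \tag{1}$$
The first condition is a normalization, and it bounds all coefficients of the $g_i$ by $C$. The second is the usual termination tolerance. It holds, for example, when $t+\epsilon$ is the optimal value of QCQP with right-hand sides $d_i+\epsilon$. Let $\hat W(\epsilon)$, $\tilde W(\epsilon)$ and $W_{\rm RLT}(\epsilon)$ be the suprema of $\hat N$, $\tilde N$ and $N_{\rm RLT}$ over $\epsilon$-admissible data, with $\mathcal F$ and $q$ fixed.

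We will use the following consequence of [16, Corollary 5.7] and quantifier elimination. See [17] for related explicit estimates.

**Covering bound.** *Let $E\subset\mathbb R^k$ be a semialgebraic set of dimension at most $d$, contained in a ball of radius $R$. For $0<\delta\le R$, it can be covered by at most $K(R/\delta)^d$ balls of radius $\delta$ centered in $E$. The constant $K$ depends only on the number of variables and the number and degrees of the polynomials in a first-order formula for $E$, and not on their coefficients.*

**Theorem 2.** *We have $c\,\epsilon^{-(n-1)/2}\le\hat W(\epsilon)\le C\epsilon^{-(n-1)/2}$. The lower bound also holds if arbitrary polytopes are allowed in place of simplices.*

*Proof.* Start from a cube containing $\mathcal F$. Split a cube into $2^n$ equal cubes whenever its side exceeds $c\sqrt\epsilon$ and it meets the zero set of some $g_i\not\equiv0$. By the covering bound, at most $Cs^{-(n-1)}$ cubes of side $s$ are split. The process therefore ends with at most $C\epsilon^{-(n-1)/2}$ cubes. Triangulate the intersection of each with $\mathcal F$, using at most $C$ simplices.

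If a final cube meets $\mathcal F$ but none of the zero sets, then by (1) some $g_i$ is positive on it. The envelope of this $g_i$ on each simplex in the cube is then bounded below by a positive constant. On any other final cube, every $g_i$ is within $\epsilon/3$ of an affine function, so the envelopes satisfy $\max_i\hat g_i\ge\epsilon/3$. In both cases $\hat z(S)>t$.

For the lower bound we use a higher-dimensional version of the example in [1, Section 2]. Choose coordinates in which $\mathcal F$ contains the unit ball, and consider
$$\min\{\kappa|x|^2\,:\,-\kappa|x|^2\le-\kappa,\ x\in\mathcal F\},$$
with the constraint repeated $q$ times and $t=\kappa-2\epsilon$. Since $g_0+g_1=2\epsilon$, condition (1) holds for a small constant $\kappa>0$.

Suppose $P$ contains unit vectors $x$ and $x'$. Their midpoint is feasible for the envelope relaxation on $P$, with value $\kappa(1-|x-x'|^2/4)$. Thus $\hat z(P)>t$ forces $|x-x'|^2<8\epsilon/\kappa$. Covering the unit sphere requires at least $c\,\epsilon^{-(n-1)/2}$ such sets. □

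The lower bound applies to every method that replaces each function separately by a convex underestimator on the piece. This includes the $\alpha$BB and D.C. relaxations considered in [1].

## 3 An upper bound for lifted relaxations

By Lemma 2, our task is to cover $\mathcal F$ by few polyhedra, each with a bounded number of facets and each carrying a positive Lagrangian. We first work away from the boundary of $\mathcal F$.

For an $n$-dimensional parallelotope $Z$, choose affine coordinates in which $Z=[-n^{-1/2},n^{-1/2}]^n$. Let $Z^+$ be the ball $|x|\le2$ in these coordinates. Given quadratic functions $h_0,\dots,h_q$, call a polyhedron *settled* if $h_\mu\ge0$ on it for some $\mu\in\Delta$. Call a parallelotope $Z_1$ *$\tau$-thin* relative to $Z$ if
$$Z_1^+\subset Z^+\quad\text{and}\quad\max_{Z_1^+}|h_\mu|\le\tau\max_{Z^+}|h_\mu|\quad\text{for some }\mu\in\Delta .$$

**Lemma 3.** *Suppose $\max_ih_i\ge0$ on $Z^+$, and let $0<\tau\le1$. Then $Z$ is covered by at most $C\tau^{-q/2}$ sets, each of which is a $\tau$-thin parallelotope or a settled polyhedron defined by at most $C$ inequalities.*

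*Proof.* Use the coordinates above, so that $|\bar x|\le\sqrt2$ on $Z$, and write $h_i(x)=\bar x^TM_i\bar x$ with $M_i$ symmetric. If $M_\lambda=0$ for some $\lambda\in\Delta$, then $Z$ itself is settled. Otherwise define $H_\lambda,U_\lambda,V_\lambda$ for $\lambda\in\Delta$ by
$$H_\lambda=\frac{M_\lambda}{\|M_\lambda\|}=U_\lambda^2-V_\lambda^2,\qquad U_\lambda,V_\lambda\succeq0,\qquad U_\lambda V_\lambda=0. \tag{2}$$
Thus $U_\lambda$ and $V_\lambda$ are the square roots of the positive and negative parts of $H_\lambda$. Let $0<\delta\le1$, to be chosen in Step 4.

*Step 1: a multiplier for each point.* We claim that for every $x\in Z$ there is $\lambda\in\Delta$ with
$$|V_\lambda\bar x|\le\tfrac23|U_\lambda\bar x|+2\delta. \tag{3}$$
Let $\phi(s)=\max\{-1,\min\{1,s/\delta^2\}\}$, applied to symmetric matrices through their eigenvalues. Define the continuous maps
$$y(\lambda)=\bar x-\tfrac15\phi(H_\lambda)\bar x,\qquad\psi_i(\lambda)=y(\lambda)^TM_i\,y(\lambda).$$
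Since $|y(\lambda)-\bar x|<0.3$, the vector $y(\lambda)$ is a positive multiple of some $\bar x'$ with $|x'|<1.3/0.7<2$. The hypothesis gives $\max_i\psi_i(\lambda)\ge0$ for every $\lambda\in\Delta$.

We now use the standard existence argument for variational inequalities [9]. By Brouwer's theorem, some $\lambda\in\Delta$ equals the Euclidean projection of $\lambda+\psi(\lambda)$ onto $\Delta$. Then $\psi(\lambda)^T(\lambda'-\lambda)\le0$ for all $\lambda'\in\Delta$, so $\lambda^T\psi(\lambda)=\max_i\psi_i(\lambda)\ge0$. That is,
$$y(\lambda)^TH_\lambda\,y(\lambda)\ge0.$$

With $s_\pm=\max\{\pm s,0\}$, checking the cases $|s|\ge\delta^2$ and $|s|<\delta^2$ gives
$$s\left(1-\tfrac15\phi(s)\right)^2\le\tfrac{16}{25}s_+-\tfrac{36}{25}s_-+\delta^2 .$$
Applying this to the eigenvalues of $H_\lambda$, we obtain
$$0\le\tfrac{16}{25}|U_\lambda\bar x|^2-\tfrac{36}{25}|V_\lambda\bar x|^2+2\delta^2,$$
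and (3) follows.

*Step 2: finitely many multipliers.* The set $\{(U_\lambda,V_\lambda):\lambda\in\Delta\}$ lies in a ball of radius $C$. It is the image of $\Delta$ under a semialgebraic map, so it has dimension at most $q$. By (2), it has a defining formula whose size depends only on $n$ and $q$.

The covering bound gives a set $\Delta_\delta\subset\Delta$ of at most $C\delta^{-q}$ points such that every $\lambda\in\Delta$ has some $\mu\in\Delta_\delta$ with $\|U_\lambda-U_\mu\|\le\delta$ and $\|V_\lambda-V_\mu\|\le\delta$. By (3), every $x\in Z$ has some $\mu\in\Delta_\delta$ with $|V_\mu\bar x|\le\frac23|U_\mu\bar x|+5\delta$. Consequently, either
$$|V_\mu\bar x|\le\tfrac34|U_\mu\bar x| \tag{4}$$
or
$$|U_\mu\bar x|\le60\delta\quad\text{and}\quad|V_\mu\bar x|\le45\delta. \tag{5}$$

*Step 3: points satisfying (4).* Every unit vector $(a,b)\in\mathbb R^{n+1}\times\mathbb R^{n+1}$ with $|b|\le\frac34|a|$ is interior to a polyhedral cone contained in $\{|b|\le|a|\}$. By compactness, finitely many such cones $K_j$ cover $\{|b|\le\frac34|a|\}$. This family depends only on $n$.

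The polyhedra $\{x:(U_\mu\bar x,V_\mu\bar x)\in K_j\}$, for $\mu\in\Delta_\delta$, cover all points satisfying (4). They are settled, because $h_\mu(x)=\|M_\mu\|(|U_\mu\bar x|^2-|V_\mu\bar x|^2)$.

*Step 4: points satisfying (5).* For any matrix $R$ with $n+1$ columns, the set $T=\{x\in Z:|R\bar x|\le1\}$ is covered by at most $C$ parallelotopes $Z_1$ such that
$$Z_1^+\subset\{x\,:\,|x|\le2,\ |R\bar x|\le2\}. \tag{6}$$
To see this, give $\mathbb R^n$ the Euclidean norm $(|v|^2+|R\binom0v|^2)^{1/2}$, in which $T$ has diameter at most $\sqrt8$. Tile this Euclidean space by cubes of circumradius $1/3$. At most $C$ of them meet $T$. If $Z_1$ is one of these, every point of $Z_1^+$ is within distance $1$ of $T$, which proves (6).

For each $\mu\in\Delta_\delta$, apply this with $R=(75\delta)^{-1}\binom{U_\mu}{V_\mu}$. The set $T$ contains the points of $Z$ satisfying (5), and on each resulting $Z_1^+$,
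$$|h_\mu|\le(150\delta)^2\|M_\mu\|\le C\delta^2\max_{Z^+}|h_\mu| .$$
Taking $\delta=c\sqrt\tau$ completes the proof. □

To reach the boundary of $\mathcal F$ we use a geometrically graded covering, similar to the covering of the cube in [8]. Observe that a point whose barycentric coordinates in a simplex $S$ are all at least $-\theta$ lies within $(n+1)\theta\operatorname{diam}S$ of $S$. Indeed, it is that close to the point with coordinates $(\beta_j+\theta)/(1+(n+1)\theta)$.

**Lemma 4.** *For $0<\theta\le\frac12$, the polytope $\mathcal F$ is covered by at most $C\log^n(1/\theta)$ parallelotopes $Z$ such that every point of $Z^+$ is within $C\theta$ of $\mathcal F$.*

*Proof.* After triangulating, we may assume that $\mathcal F$ is a simplex. By symmetry it suffices to cover the part where $\beta_0\ge1/(n+1)$. Let $\eta=1/(4n^{3/2}(n+1))$. Consider the boxes
$$\theta(1+\eta)^{k_j}\le\beta_j+\theta\le\theta(1+\eta)^{k_j+1},\qquad j=1,\dots,n,$$
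with integers $k_j\ge0$. At most $C\log^n(1/\theta)$ of them meet that part. If such a box $Z$ meets it at $x$, and $x'\in Z^+$, then for $j\ge1$,
$$|\beta_j(x')-\beta_j(x)|\le2\sqrt n\,\eta\,(\beta_j(x)+\theta)=\frac{\beta_j(x)+\theta}{2n(n+1)} .$$
Hence $\beta_j(x')\ge-\theta$ for $j\ge1$, and $\beta_0(x')\ge0$. The observation above applies. □

**Theorem 3.** *For all $n\ge2$ and $q\ge1$,*
$$\tilde W(\epsilon)\le W_{\rm RLT}(\epsilon)\le C\epsilon^{-q/2}\log^n(1/\epsilon).$$

*Proof.* Given $\epsilon$-admissible data, put $h_i=g_i-\epsilon/2$. The $g_i$ are $C$-Lipschitz on the unit neighborhood of $\mathcal F$. Lemma 4 with $\theta=c\epsilon$ therefore covers $\mathcal F$ by at most $C\ell^n$ parallelotopes $Z$ with
$$\max_ih_i\ge0\quad\text{and}\quad\max_i|h_i|\le2\qquad\text{on }Z^+. \tag{7}$$
Apply Lemma 3 to each of them with $\tau=\epsilon/8$. On each resulting set, settled or thin, some $\mu\in\Delta$ satisfies $h_\mu\ge-\epsilon/4$, and so $g_\mu>0$.

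Intersecting these sets with $\mathcal F$ gives at most $C\epsilon^{-q/2}\ell^n$ polytopes, each with at most $C$ facets. Lemma 2 gives the bound on $W_{\rm RLT}$, and Theorem 1 gives $\tilde W\le W_{\rm RLT}$. □

Combining Theorems 2 and 3 shows that a linear relaxation improves on exact envelopes by a power of $1/\epsilon$ in the worst case, whenever $n>q+1$.

**Corollary 1.** *We have $\hat W(\epsilon)\ge c\,\epsilon^{-(n-1-q)/2}\log^{-n}(1/\epsilon)\,W_{\rm RLT}(\epsilon)$.*

## 4 A matching lower bound

We next construct a problem whose optimal solutions require a $q$-dimensional family of multipliers. It rests on the identity $u^TBu=0$ for skew-symmetric $B$, familiar from symmetric zero-sum games.

**Theorem 4.** *If $q\ge2$ and $n\ge(q+1)(q+2)/2$, then*
$$\tilde W(\epsilon)\ge c\,\epsilon^{-q/2}\log^{-(n+2)}(1/\epsilon).$$

*Proof.* The pairs $(u,B)$, with $u\in\mathbb R^{q+1}$ and $B$ skew-symmetric of order $q+1$, form a space of dimension $(q+1)(q+2)/2$. Choose an affine surjection $x\mapsto(u,B)$ that sends an interior point $x^0$ of $\mathcal F$ to $(e,0)$. Scale its linear part so that $\frac12\le u_i\le2$ and $|(Bu)_i|\le\frac12$ on $\mathcal F$. Set
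$$f_i=(Bu)_i\quad(0\le i\le q),\qquad d_i=0,\qquad t=-4(q+1)\epsilon .$$
Then $\sum_iu_ig_i=4(q+1)\epsilon u_0\ge\epsilon\sum_iu_i$ on $\mathcal F$, so (1) holds.

We define a random point of $\mathcal F$ at which $Bu=0$. Draw $u$ uniformly from the ball of radius $\rho$ about $e$. Then draw $B$ uniformly from the Frobenius ball of radius $\rho$ in the space of skew-symmetric matrices with $Bu=0$. Map $(u,B)$ to $x$ by a fixed affine right inverse that sends $(e,0)$ to $x^0$. For a small constant $\rho$, this point lies in $\mathcal F$. It suffices to show that every simplex $S\subset\mathcal F$ with $\tilde z(S)>t$ satisfies
$$\Pr(x\in S)\le C\epsilon^{q/2}\ell^{n+2}. \tag{8}$$

By Lemma 1 and rescaling, there is a unit vector $\mu$ such that $L(x)=\mu^TBu\ge-C\epsilon$ on $S$. Put
$$p=u-(\mu^Tu)\mu,\qquad w=B^T\mu .$$
Both vectors lie in $\mu^\perp$, which we identify isometrically with $\mathbb R^q$. If $Bu=0$, then $w\perp p$.

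*Step 1: a two-sided estimate.* Divide $S\cap\{Bu=0\}$ into at most $C\ell^{n+1}$ classes according to the integers $\lfloor\log_2(1+\beta_j/\epsilon)\rfloor$, $j=0,\dots,n$, where the $\beta_j$ refer to $S$. Let $x,x'$ belong to the same class. All barycentric coordinates of $2x'-x$ are then at least $-\epsilon$. This point is within $C\epsilon$ of $S$, and so $L(2x'-x)\ge-C\epsilon$.

With $b=w^Tp'+w'^Tp$, the equations $Bu=B'u'=0$ give
$$L\left(\tfrac12(x+x')\right)=\tfrac14b,\qquad L(2x'-x)=-2b .$$
Therefore any two points of a class satisfy
$$|w^Tp'+w'^Tp|\le C\epsilon. \tag{9}$$

*Step 2: the distribution of $(p,w)$.* The vector $p$ is bounded by $C$ and has density at most $C$ on $\mathbb R^q$. Condition on $u$, with $p\ne0$, and let $\nu$ be the component of $\mu$ orthogonal to $u$. Then $|\nu|=|p|/|u|$ and $w=B^T\nu$.

Complete $\nu/|\nu|$ to an orthonormal basis of $u^\perp$. The added vectors span $\{\mu,p\}^\perp$, and the coordinates of $w/|\nu|$ along them are $q-1$ distinct above-diagonal entries of $B$ in this basis. Those entries have joint density at most $C$. Thus, given $u$, and hence also given $p$, the vector $w$ has density at most $C|p|^{1-q}$ on the $(q-1)$-dimensional space $\{\mu,p\}^\perp$.

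*Step 3: a volume estimate.* Fix a class and a number $r\ge\sqrt\epsilon$. Let $G$ be the set of pairs $(p,w)$ arising from points of the class with $r\le|p|\le2r$, and let
$$G'=\{(p,\ w+sp/|p|)\,:\,(p,w)\in G,\ 0\le s\le\epsilon/r\}\subset\mathbb R^{2q}.$$
Both sets are bounded and semialgebraic. Inequality (9) persists on the closure of $G'$, with a larger constant.

The bilinear form in (9) has matrix $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. If the columns of a $2q\times2q$ matrix $D$ lie in the closure of $G'$, the entries of $D^TJD$ have absolute value at most $C\epsilon$. Hence $|\det D|\le C\epsilon^q$. Choose $D$ to maximize $|\det D|$. If the maximum is zero, $G'$ has volume zero. Otherwise Cramer's rule gives $G'\subset D[-1,1]^{2q}$. In either case $\operatorname{vol}_{2q}G'\le C\epsilon^q$.

By Step 2 and Fubini's theorem,
$$
\begin{aligned}
\Pr((p,w)\in G)&\le Cr^{1-q}\int\operatorname{vol}_{q-1}\{w:(p,w)\in G\}\,dp\\
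&=Cr^{1-q}\,\frac r\epsilon\,\operatorname{vol}_{2q}G'\\
&\le Cr^{2-q}\epsilon^{q-1}\ \le\ C\epsilon^{q/2},
\end{aligned}
$$
where the last step uses $q\ge2$ and $r\ge\sqrt\epsilon$. Sum over the classes and over the $O(\ell)$ relevant values $r=2^k\sqrt\epsilon$. Adding $\Pr(|p|\le\sqrt\epsilon)\le C\epsilon^{q/2}$ proves (8). □

**Corollary 2.** *If $q\ge2$ and $n\ge(q+1)(q+2)/2$, then $\tilde W(\epsilon)$ and $W_{\rm RLT}(\epsilon)$ both equal $\epsilon^{-q/2+o(1)}$ as $\epsilon\to0$.*

The same conclusion holds for any bound lying between $z_{\rm RLT}$ and $\tilde z$, such as the doubly nonnegative bound of [1, Section 4].

## 5 Applications to branch-and-bound

By a *branching tree* we mean a binary tree of $n$-dimensional polytopes, with root $\mathcal F$, in which each internal node is split into its two children by a hyperplane. Overlaying all the simplices of Theorem 3 could restore an exponent depending on $n$. We instead apply Lemma 3 recursively with a fixed $\tau$. For a single constraint that lemma can first be sharpened.

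Below, $C_\tau$ denotes a constant that may also depend on $\tau$, while $C$ remains independent of $\tau$.

**Lemma 5.** *Let $q=1$. Under the hypotheses of Lemma 3, $Z$ is covered by at most $C$ parallelotopes that are $\tau$-thin, together with at most $C_\tau$ settled polyhedra, each defined by at most $C$ inequalities.*

*Proof.* We first recall a classical property of symmetric pencils, with its proof. Let $\mathcal L$ be a two-dimensional space of symmetric matrices of order $n+1$, and let $r$ be the largest rank in $\mathcal L$. Some $r\times r$ minor is a nonzero binary form on $\mathcal L$. Hence the nonzero matrices of rank less than $r$ lie on at most $n+1$ lines $\Lambda_j$, $j\ge1$. Let $E_j$ be the kernel of a generator of $\Lambda_j$. Put $\Lambda_0=\mathcal L$, and let $E_0$ be the span of the kernels of all matrices of rank $r$ in $\mathcal L$.

Suppose $My=M'y'=0$, where $M,M'\in\mathcal L$ have rank $r$. If $M$ and $M'$ are independent, then $y^TM''y'=0$ for all $M''\in\mathcal L$. Kernels vary continuously at constant rank, so the same holds when $M$ and $M'$ are proportional. Thus, for every $j\ge0$, the quadratic forms in $\Lambda_j$ vanish on $E_j$. Moreover, every pair $(H,y)$ with $0\ne H\in\mathcal L$ and $Hy=0$ lies in some $\Lambda_j\times E_j$.

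Fix $0<\rho\le1$. There are a number $0<\delta\le1$ and a neighborhood of $\mathcal L$ in the Grassmannian with the following property. If $H$ belongs to a space in the neighborhood, $\|H\|=1$, $|y|\le\sqrt2$ and $|Hy|\le105\delta$, then
$$\operatorname{dist}(H,\Lambda_j)\le\rho\quad\text{and}\quad\operatorname{dist}(y,E_j)\le\rho\qquad\text{for some }j. \tag{10}$$
Otherwise a convergent sequence of counterexamples would contradict the preceding paragraph. Finitely many such neighborhoods cover the Grassmannian, so $\delta$ can be chosen to depend only on $n$ and $\rho$.

Now follow the proof of Lemma 3 through Step 3 with this $\delta$. Choose one of the neighborhoods that includes a space containing $M_0$ and $M_1$, and use its $\Lambda_j$ and $E_j$. Every uncovered $x\in Z$ satisfies (5) for some $\mu$. Then $|H_\mu\bar x|\le105\delta$, so $(H_\mu,\bar x)$ satisfies (10).

For each of the at most $n+2$ indices $j$ that occur, fix one $\mu\in\Delta$ with $\operatorname{dist}(H_\mu,\Lambda_j)\le\rho$. Apply (6), taking $R$ to be $\rho^{-1}$ times the orthogonal projection onto $E_j^\perp$. The resulting parallelotopes cover the remaining points. On each $Z_1^+$ we have $|\bar x|\le\sqrt5$ and $\operatorname{dist}(\bar x,E_j)\le2\rho$, and hence $|\bar x^TH_\mu\bar x|\le C\rho$. With $\rho=c\tau$, these parallelotopes are $\tau$-thin. □

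**Theorem 5.** *Let $\sigma=0$ if $q=1$, and $\sigma=q/2$ if $q\ge2$. For every $\gamma>0$ there is a constant $K=K(\mathcal F,q,\gamma)$ with the following property. For all $\epsilon$-admissible data there is a branching tree with at most $K\epsilon^{-(q+1)\sigma-\gamma}$ leaves, each leaf $P$ satisfying $z_{\rm RLT}(P)>t$. The same bound holds for $N_{\rm RLT}$.*

*Proof.* Put $h_i=g_i-\epsilon/2$ and fix $0<\tau<1/(q+1)$. We first build an auxiliary tree whose nodes may overlap.

Its root is $\mathcal F$, and the children of the root are the parallelotopes satisfying (7) from the proof of Theorem 3. Settled polyhedra are terminal nodes. A parallelotope $Z$ is terminal if $\max_{Z^+}|h_\mu|\le\epsilon/4$ for some $\mu\in\Delta$. Otherwise its children are given by Lemma 3, or by Lemma 5 if $q=1$. They comprise at most $C_0\tau^{-\sigma}$ thin parallelotopes, where $C_0\ge2$ is independent of $\tau$, and at most $C_\tau$ settled polyhedra. Condition (7) passes to thin children. On every terminal node some $g_\mu$ is positive.

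*Step 1: the size of the auxiliary tree.* For a parallelotope $Z$ in the tree, define the symmetric convex body
$$K_Z=\Big\{\lambda\in\mathbb R^{q+1}\,:\,\max_{Z^+}|h_\lambda|\le1,\ \|\lambda\|_1\le4/\epsilon\Big\}.$$
By (7), it contains all $\lambda$ with $\|\lambda\|_1\le\frac12$.

Let $Z_1$ be a nonterminal child of $Z$, and let $\mu$ witness its thinness. Then $K_{Z_1}\supset K_Z$. Writing $a=\max_{Z^+}|h_\mu|$ and $a_1=\max_{Z_1^+}|h_\mu|$, we have $\epsilon/4<a_1\le\tau a$. The central chords of $K_Z$ and $K_{Z_1}$ in direction $\mu$ therefore end at $\pm\mu/a$ and $\pm\mu/a_1$, respectively.

Suppose a symmetric convex body in $\mathbb R^{q+1}$ has a central chord of length $b$, and its orthogonal projection along that chord has volume $v$. The body then has volume between $bv/(q+1)$ and $bv$, since its Steiner symmetral lies between a double cone and a cylinder. Consequently
$$\operatorname{vol}K_{Z_1}\ge\frac{\operatorname{vol}K_Z}{(q+1)\tau}.$$
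A chain of $k+1$ nonterminal parallelotopes must thus satisfy $((q+1)\tau)^{-k}\le(8/\epsilon)^{q+1}$. It follows that the tree has depth at most $C_\tau\ell$, and at most $C_\tau\ell^n\epsilon^{-\alpha(\tau)}$ nodes, where
$$\alpha(\tau)=(q+1)\,\frac{\log(C_0\tau^{-\sigma})}{\log\big(1/((q+1)\tau)\big)} .$$
As $\tau\to0$, this tends to $(q+1)\sigma$. Fix $\tau$ with $\alpha(\tau)\le(q+1)\sigma+\gamma/2$.

*Step 2: conversion to a branching tree.* Assign $\mathcal F$ to the root. Whenever a polytope is assigned to a nonterminal node, split it successively along all the hyperplanes defining the children of that node, omitting cuts that miss the interior. The children cover the node, so each resulting polytope has an interior point that lies in a child and on none of the hyperplanes. The polytope is then contained in that child, and we assign it there.

The ancestors of a terminal node involve at most $m$ hyperplanes, where $m\le C_\tau\ell^n$. The polytopes assigned to that node are intersections of $\mathcal F$ with distinct cells of the arrangement of these hyperplanes. There are at most $(m+1)^n$ of them, and each has at most $m+C$ facets.

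By Lemma 2, each of these polytopes is a union of at most $(m+C)^n$ simplices with $z_{\rm RLT}>t$. Split it along the facet hyperplanes of these simplices. Every resulting leaf lies in one of the simplices, and so has $z_{\rm RLT}>t$. The numbers of simplices and leaves per terminal node are at most $C_\tau\ell^{C}$. All powers of $\ell$ are absorbed by the remaining factor $\epsilon^{-\gamma/2}$. □

**Corollary 3.** *If $q=1$, then for every $n\ge2$ both $\tilde W(\epsilon)$ and $W_{\rm RLT}(\epsilon)$ are $\epsilon^{-o(1)}$ as $\epsilon\to0$, whereas $\hat W(\epsilon)=\Theta(\epsilon^{-(n-1)/2})$.*

By Theorem 2, branching trees with exact envelope bounds can require $c\,\epsilon^{-(n-1)/2}$ leaves, whichever hyperplanes are used. Our last example shows that general hyperplanes are also essential in Theorem 5.

Let $\mathcal F=[0,1]^n$ and $y=e^Tx/n-\frac12$, and consider the $\epsilon$-admissible data
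$$g_0=y-y^2+\epsilon,\qquad g_1=-y-y^2+\epsilon .$$
Suppose an axis-parallel box $P$ contains points with $y=\sqrt\epsilon$ and $y=-\sqrt\epsilon$. The average of $(g_0,g_1)$ over these two points is zero, so $\tilde z(P)\le t$. Any other box meets the hyperplane $y=0$ only within distance $n\sqrt\epsilon$ of one of its corners. Branching on the original variables alone therefore needs at least $c\,\epsilon^{-(n-1)/2}$ leaves, even with the exact convex hull at every node.
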